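# Sharp Limits of Pool Adjacent Violators for Sorted Nonconvex Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gagneux, Massias and Soubies compute proximal operators of sorted nonconvex penalties with D-PAV, a variant of the Pool Adjacent Violators (PAV) algorithm. They leave open whether it can miss the global minimizer. We determine how far this approach can go for smooth concave penalties with strictly increasing second derivative, such as $\ell_q$ ($0<q<1$) and log-sum.

D-PAV is exact on all inputs if and only if the weights satisfy an explicit condition. When the condition fails, D-PAV is wrong on an open set and can make proximal gradient descent cycle. Over all dimensions, weights and inputs, its approximation factor is exactly $1/(q(2-q))$ for sorted $\ell_q$, and infinite for sorted log-sum.

We then allow any update rule computed from the data of the pooled block. No such rule is exact. For sorted log-sum, every rule based on block averages has an infinite factor, and the best factor over all rules is exactly $2$. An explicit rule attains it in linear time after sorting.

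## I. Introduction

Many estimators that select and cluster variables are defined by a problem of the form
$$
\min_{\mathbf x\in\mathbb R^p} g(\mathbf x)+\Psi(\mathbf x),\qquad \Psi(\mathbf x)=\sum_{i=1}^p\lambda_i\,\psi(|x_{(i)}|). \tag{1}
$$
Here $g$ is a smooth datafit, $|x_{(1)}|\ge\dots\ge|x_{(p)}|$, and $\lambda_1\ge\dots\ge\lambda_p\ge0$. The choice $\psi(t)=t$ gives SLOPE [2]. Concave choices reduce the shrinkage of large coefficients [1], [3].

Proximal algorithms for (1) solve a separable isotonic problem at each iteration. When that problem is convex, PAV solves it exactly [4]. For the nonconvex case, Gagneux, Massias and Soubies [1] propose D-PAV, which runs PAV on each prefix of the input, pads with zeros and keeps the best candidate. They study local optimality and, under a hypothesis on the weights, give necessary conditions for global optimality. Their numerical search for a counterexample finds none. They also compare two update rules for pooled blocks, which raises the question of what the best rule could achieve.

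Other work on nonconvex isotonic problems includes that of Yu and Xing [5], who give a correctness condition for a generalized PAV algorithm, with a converse. Bach [6] and Lim [7] obtain approximate global solutions by discretization. For a related problem in prospect theory, Cui et al. [8] give an exact dynamic program and a PAV variant that reaches a stationary point. To our knowledge, earlier work neither decides the exactness of D-PAV nor gives approximation factors for PAV with these penalties.

**Contributions and Outline.** Section II introduces PAV with an arbitrary update rule.

Section III treats **D-PAV itself**. The proximal problem can have $2^p$ strict local minimizers, the largest possible number (Theorem III.1). The hypothesis on the weights in [1] turns out to be necessary and sufficient for D-PAV to be exact (Theorem III.2). We also compute the approximation factor of D-PAV (Theorem III.3).

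Section IV treats **all update rules**. We prove lower bounds (Theorem IV.1) and give a rule that is optimal for log-sum (Theorem IV.2). The resulting worst-case ratios between the returned and optimal objective values are as follows.

| Update rule | Sorted log-sum | Sorted $\ell_q$ |
|---|---|---|
| Rule of D-PAV | $+\infty$ | $1/(q(2-q))$ |
| Best rule based on block averages | $+\infty$ | at least $1/(7\sqrt q)$ |
| Best rule | $2$ | greater than $1$, and in $[2-\sqrt{8q},\,2]$ |

These bounds concern PAV-type algorithms. They are not hardness results for the proximal problem.

## II. Background on PAV for Sorted Penalties

We assume the following throughout.

**Hypothesis II.1.** The function $\psi:\mathbb R_+\to\mathbb R_+$ is continuous and non-decreasing, with $\psi(0)=0$. It is $C^2$ on $(0,\infty)$, and $\psi''$ is strictly increasing with limit $0$ at infinity.

This is the smooth, strict form of [1, Hypothesis IV.1]. It makes $\psi'$ positive, strictly decreasing and convex. It covers $\psi(t)=t^q$ and $\psi(t)=\log(1+t/\varepsilon)$.

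### A. Basic Properties

We absorb the stepsize into the weights. Let $\mathcal K_p^+$ be the cone of non-negative, non-increasing vectors. By [1, Propositions II.2 and II.3], computing $\operatorname{prox}_\Psi$ reduces to solving, for $\mathbf y\in\mathcal K_p^+$,
$$
P^\star=\min_{\mathbf x\in\mathcal K_p^+}P(\mathbf x),\qquad P(\mathbf x)=\sum_{i=1}^pF_i(x_i),\qquad F_i(t)=\tfrac12(t-y_i)^2+\lambda_i\psi(t). \tag{2}
$$

A *block* $B=[i,j]$ is a set of consecutive indices, written $i{:}j$ in subscripts. Bars denote averages over a block. We put $F_B=\sum_{i\in B}F_i$ and $f_B=F_B'$, so that
$$
\bar f_B(t):=f_B(t)/|B|=t-\bar y_B+\bar\lambda_B\psi'(t).
$$
Let $P_B^\star$ be the optimal value of (2) restricted to $B$.

We use three elementary facts. First, for adjacent blocks,
$$
P^\star_{A\cup B}\ge P_A^\star+P_B^\star. \tag{3}
$$
Second, since the weights are sorted,
$$
\bar f_A-\bar f_B\ \text{ is non-increasing when $A$ precedes $B$.} \tag{4}
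$$
Third, let $\mathbf x$ be non-negative and non-increasing on $B$. Then $A_t=\{i\in B:x_i>t\}$ is a prefix of $B$ and $S_t=B\setminus A_t$ is a suffix. With $f_\emptyset=0$, we have for every $v\ge0$
$$
\sum_{i\in B}F_i(x_i)-F_B(v)=\int_v^\infty f_{A_t}(t)\,dt-\int_0^v f_{S_t}(t)\,dt. \tag{5}
$$
Such level-set decompositions are standard in isotonic optimization; see, e.g., [6].

As in [1], define $m(\lambda)=\inf\{t>0:1+\lambda\psi''(t)\ge0\}$. When $m(\lambda)>0$, let $\tau(\lambda)=m(\lambda)+\lambda\psi'(m(\lambda))$. The function $f_B$ is convex. It decreases strictly up to $m(\bar\lambda_B)$ and then increases strictly to $+\infty$.

Let $\chi(B)$ be the largest positive zero of $f_B$, or $0$ if there is none. Then $f_B>0$ on $(\chi(B),\infty)$, and the only possible local minimizers of $F_B$ are $0$ and $\chi(B)$.

### B. The PAV Algorithm with an Arbitrary Update Rule

**Definition II.1.** An *update rule* $\phi$ assigns a value $\phi(B)\ge0$ to each block, as a function of the list $((y_i,\lambda_i))_{i\in B}$. It may depend on $\psi$, and its computational cost is unrestricted. It is *average-based* if it depends only on $(\bar y_B,\bar\lambda_B)$.

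- $\mathrm{PAV}_\phi$ starts from singletons. It repeatedly pools a block $A$ with its successor $B$ when $\phi(A)<\phi(B)$, and may also do so when $\phi(A)=\phi(B)$. It ends with non-increasing block values and returns the corresponding vector.
- $\text{D-PAV}_\phi$ forms, for each $k=0,\dots,p$, the *candidate* $k$: the output of $\mathrm{PAV}_\phi$ on the first $k$ indices, padded with zeros. It returns a candidate minimizing $P$.

The pooling order and the handling of ties are fixed but arbitrary. The D-PAV algorithm of [1] is $\text{D-PAV}_\chi$, with the zero vector included among its candidates. The other rule discussed in [1] takes a global minimizer of $F_B$. Both rules are average-based.

**Definition II.2.** The *approximation factor* $r(\phi)\in[1,\infty]$ is the least $r$ such that the output $\mathbf x$ of $\text{D-PAV}_\phi$ satisfies $P(\mathbf x)\le rP^\star$ for all $p$ and all $\mathbf y,\boldsymbol\lambda\in\mathcal K_p^+$.

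We prove lower bounds on the factor for $\text{D-PAV}_\phi$ and upper bounds for plain $\mathrm{PAV}_\phi$. Each bound therefore holds for both algorithms.

**Lemma II.1.** *If $B_2$ is the successor of $B_1$ and $\chi(B_1)\le\chi(B_2)$, then*

*(i) $\chi(B_1)\le\chi(B_1\cup B_2)\le\chi(B_2)$.*

*Moreover, every block $B$ formed by $\mathrm{PAV}_\chi$ satisfies:*

*(ii) $\chi(A)\le\chi(B)$ for every prefix $A$ of $B$;*

*(iii) $P_B^\star=\min\{F_B(0),F_B(\chi(B))\}$;*

*(iv) $\sum_{i\in B}F_i(x_i)\ge F_B(\chi(B))$ for every non-increasing $\mathbf x$ with $x_i\ge m(\lambda_i)$ on $B$.*

Items (i) and (ii) appear in the supplementary material of [1] for the usual pooling order. Appendix A proves all four for any order.

## III. Limits of the D-PAV Algorithm

### A. Counting Local Minimizers

A local minimizer of (2) takes the value $\chi(B)$ on each maximal block $B$ where it is constant and positive. It is thus determined by a partition of a prefix of $[1,p]$ into blocks. There are $1+\sum_{k=1}^p2^{k-1}=2^p$ such patterns, and local optimality may exclude none of them.

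**Theorem III.1.** *For every $p$, there are an input $\mathbf y$ and a positive, strictly decreasing, concave weight sequence for which (2) has exactly $2^p$ local minimizers, all strict. The weights can be chosen to satisfy condition (C) below.*

The proof is in Appendix B.

### B. The Weights for Which D-PAV Is Exact

Since $0\le t\psi'(t)\le\psi(t)\to0$ as $t\to0$, we may define
$$
w(t)=\frac{2(\psi(t)-t\psi'(t))}{t^2}=-2\int_0^1s\,\psi''(st)\,ds,\qquad M(\lambda)=\inf\{t>0:\lambda w(t)\le1\}.
$$
The function $w$ decreases strictly to $0$, and $w>-\psi''$. Hence $M\ge m$, and $\lambda w(m(\lambda))>1$ whenever $m(\lambda)>0$. A direct computation gives
$$
F_i(t)-F_i(0)-tf_i(t)=\tfrac12t^2\big(\lambda_iw(t)-1\big). \tag{6}
$$
Thus $M(\lambda)$ is the height of the jump of the scalar proximal operator, denoted $\rho^+(T(\lambda),\lambda)$ in [1].

Hypothesis IV.2 of [1] requires $M(\bar\lambda_B)\ge m(\bar\lambda_A)$ for every block $B$ and every prefix $A$ of $B$. As $M$ and $m$ are non-decreasing, it is equivalent to
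$$
M(\bar\lambda_{j:p})\ge m(\lambda_j)\qquad\text{for all } j\in[1,p]. \tag{C}
$$

**Theorem III.2 (Exactness of D-PAV).** *Fix $\boldsymbol\lambda\in\mathcal K_p^+$.*

*(i) If (C) holds, D-PAV returns a global minimizer of (2) for every $\mathbf y\in\mathcal K_p^+$.*

*(ii) If (C) fails, D-PAV is suboptimal on a nonempty open set of inputs.*

*(iii) If (C) fails, there are $L\in(0,1)$ and $\mathbf b\in\mathbb R^p$ such that, for $g=\frac L2\|\cdot-\mathbf b\|^2$, the iteration $\mathbf x\mapsto\text{D-PAV}(\mathbf x-\nabla g(\mathbf x))$ has a cycle of length two.*

In (iii) the stepsize is $1<1/L$, so the same iteration with the exact proximal operator is a descent method and cannot cycle.

*Proof.* We prove (i) here, and (ii) and (iii) in Appendix C.

Let $\mathbf x$ be a global minimizer with $k$ positive entries. Let $j\le k$ be the first index of a maximal constant block of $\mathbf x$. Multiplying $(x_j,\dots,x_k)$ by $0$, or by any number close to $1$, preserves feasibility. Therefore
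$$
\sum_{i=j}^k\big(F_i(x_i)-F_i(0)\big)\le0\qquad\text{and}\qquad\sum_{i=j}^kx_if_i(x_i)=0.
$$
By (6), the monotonicity of $w$ and Chebyshev's sum inequality,
$$
\sum_{i=j}^kx_i^2\ \ge\ \sum_{i=j}^k\lambda_iw(x_i)x_i^2\ \ge\ w(x_j)\,\bar\lambda_{j:k}\sum_{i=j}^kx_i^2.
$$
Since $\bar\lambda_{j:k}\ge\bar\lambda_{j:p}$, this gives $x_j\ge M(\bar\lambda_{j:p})\ge m(\lambda_j)$.

The other indices of the block have the same value and no larger weight. So $x_i\ge m(\lambda_i)$ for all $i\le k$. Applying Lemma II.1(iv) to each block that PAV forms on $[1,k]$ shows that candidate $k$ costs at most $P(\mathbf x)$. ∎

**Example III.1 (Sorted $\ell_q$).** Here $m(\lambda)^{2-q}=q(1-q)\lambda$ and $M(\lambda)^{2-q}=2(1-q)\lambda$. Thus D-PAV is exact if and only if
$$
\bar\lambda_{j:p}\ge\tfrac q2\lambda_j\quad\text{for all }j.
$$
In particular, it is exact for all weights if and only if $p\le2/q$.

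For $q=1/2$ the first failure occurs at $p=5$. With $\boldsymbol\lambda=(4,0,0,0,0)$ and $\mathbf y=(3,0.9,0.9,0.9,0.9)$, D-PAV returns $(1,0.9,0.9,0.9,0.9)$, of cost $6$. The constant vector $0.9$ costs $2.205+\sqrt{14.4}<6$.

For $\lambda_i\propto i^\alpha-(i-1)^\alpha$, the condition at $j=1$ reads $p^{\alpha-1}\ge q/2$. It fails in both $\ell_{1/2}$ regression experiments of [1], where $(\alpha,p)=(2/3,100)$ and $(1/4,10)$. Bad inputs therefore exist for those weights, although we do not claim that the reported runs met them.

**Example III.2 (Sorted log-sum).** Here $M(\lambda)=0$ for $\lambda\le\varepsilon^2$, and $m(\lambda)>0$ for $\lambda>\varepsilon^2$. With an explicit stepsize $\eta$, condition (C) thus fails whenever
$$
\varepsilon^2/\lambda_1<\eta\le\varepsilon^2/\bar\lambda_{1:p}.
$$
For every non-constant weight sequence, exactness is lost immediately beyond the weakly convex range $\eta<\varepsilon^2/\lambda_1$ of [1, Section III].

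### C. The Approximation Factor of D-PAV

**Theorem III.3.** *The factor $r(\chi)$ equals*
$$
R:=\sup_{\lambda:\ m(\lambda)>0}\frac{(\tau(\lambda)-m(\lambda))^2+2\lambda\psi(m(\lambda))}{\tau(\lambda)^2}.
$$
*It is $1/(q(2-q))$ for $\ell_q$ and $+\infty$ for log-sum.*

*Proof.* The quotient is $F_1(m)/F_1(0)$ for the data $(y_1,\lambda_1)=(\tau(\lambda),\lambda)$, where $m=m(\lambda)$. This $F_1$ is strictly increasing, so $R>1$.

*Upper bound.* Let $B$ be a final block of $\mathrm{PAV}_\chi$ and let $v=\chi(B)$. By (3) and Lemma II.1(iii), it suffices to show $F_B(v)\le RF_B(0)$.

This is clear if $v=0$, and also if $m(\bar\lambda_B)=0$, since $F_B$ is then convex. Otherwise put $m=m(\bar\lambda_B)$ and $\tau=\tau(\bar\lambda_B)$. Then $\bar y_B\ge\tau$, and $v$ minimizes $F_B$ on $[m,\infty)$. Hence
$$
\frac{F_B(v)-F_B(0)}{|B|}\le\frac{m^2}2-m\tau+\bar\lambda_B\psi(m)\le(R-1)\frac{\tau^2}2\le(R-1)\frac{F_B(0)}{|B|}.
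$$

*Lower bound.* Take $\boldsymbol\lambda=(\lambda,0,\dots,0)$ and $\mathbf y=(\tau(\lambda),\delta,\dots,\delta)$, with $0<\delta<m=m(\lambda)$. Every nonzero candidate has first entry $m$, so it costs at least $F_1(m)$. For large $p$, so does the zero vector. The constant vector $\delta$ costs $F_1(\delta)$, which tends to $F_1(0)$ as $\delta\to0$.

*Values.* For $\ell_q$ we have $\tau=\frac{2-q}{1-q}m$ and $\lambda\psi(m)=\frac{m^2}{q(1-q)}$, so the quotient is $1/(q(2-q))$. For log-sum with $\lambda=s^2$ and $s>\varepsilon$, we have $m=s-\varepsilon$ and $\tau=2s-\varepsilon$. The quotient is $s^2(1+2\log(s/\varepsilon))/(2s-\varepsilon)^2$, which is unbounded. ∎

## IV. Limits of Every Update Rule

### A. Lower Bounds

A rule must choose the value of a block without seeing the entries that follow it. A low value makes the block absorb those entries and accumulate fitting error. A high value stops the pooling but pays the penalty at once.

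This is the structure of the ski-rental problem, whose optimal deterministic ratio is $2$ [9]. We borrow the adversary and the break-even idea from that problem.

Define
$$
h_n=\sum_{i=1}^n\frac1i,\qquad\theta_n=\sup_{c>0}\frac{\psi(c/\sqrt n)}{\psi(c)}.
$$

**Theorem IV.1 (Lower bounds for all rules).** *Let $\phi$ be any update rule.*

*(i) $r(\phi)\ge r_\psi$, for a constant $r_\psi>1$ that depends only on $\psi$.*

*(ii) $r(\phi)\ge1+\theta_n-4/h_n$ for every $n\ge1$.*

*(iii) If $\phi$ is average-based, then $r(\phi)^2\ge\theta_n(h_n-4)/4$ for every $n\ge1$.*

The proof uses the following adversary.

**Lemma IV.1.** *Suppose that $r=r(\phi)<\infty$. Consider an infinite sequence $y_1>y_2>\cdots$ with limit $\zeta>0$, and weights $(\lambda,0,0,\dots)$ with $\lambda>0$. Let $W=F_1(s)$ for some $s\ge y_2$.*

*(a) If $\phi([1,l])<y_{l+1}$ for all $l<k$, and $v=\phi([1,k])>0$, then $F_{1:k}(v)\le r\min\{F_{1:k}(0),W\}$.*

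*(b) If $F_{1:k}(t)\ge\rho\min\{F_{1:k}(0),W\}$ for all $k\ge1$ and all $t\ge\zeta$, then $r\ge\rho$.*

*Proof.* We first show that a singleton with entry $a>0$ and weight $0$ has value $a$. On the input $(a+1,a)$ with weights $(\delta,0)$, we have $P^\star\to0$ as $\delta\to0$. Since $r$ is finite, the output tends to $(a+1,a)$. For small $\delta$ it has two distinct positive entries, so its second entry is the value of that singleton. This value does not depend on $\delta$, hence it equals $a$.

It follows that, on a strictly decreasing positive input with weights $(\lambda,0,\dots,0)$, every pooling involves the first block.

(a) Append to $(y_1,\dots,y_k)$ a strictly decreasing list of $N$ entries in $(\delta/2,\delta)$, where $\delta<\min\{v,\zeta\}$. The first block absorbs the indices $2,\dots,k$ and no others.

Each candidate $l\ge k$ therefore costs at least $F_{1:k}(v)$. Each candidate $l<k$ costs at least $N\delta^2/8$, which exceeds $F_{1:k}(v)$ for large $N$.

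Replacing the first $k$ entries of the input by $\delta$ gives a feasible vector of cost $F_{1:k}(\delta)$. Replacing only its first entry by $s$ gives one of cost $W$. Hence $F_{1:k}(v)\le r\min\{F_{1:k}(\delta),W\}$. Now let $\delta\to0$.

(b) If $\phi([1,k])\ge\zeta$ for some $k$, apply (a) to the first such $k$.

Otherwise, the output on $(y_1,\dots,y_p)$ has the form $(v_p,\dots,v_p,0,\dots,0)$ with $v_p<\zeta$, and it costs at most $rW$. Every entry contributes at least $(\zeta-v_p)^2/2$, and every zero entry contributes at least $\zeta^2/2$. So, as $p\to\infty$, we have $v_p\to\zeta$ and the number of zeros stays bounded.

Thus $rW\ge F_{1:k}(\zeta)$ for every $k$. For large $k$ we have $F_{1:k}(0)\ge W$, and so $rW\ge\rho W$. ∎

*Proof of Theorem IV.1.* We may assume $r=r(\phi)<\infty$.

(i) Choose $\lambda$ with $m(\lambda)>0$, and take $y_1$ slightly above $\tau(\lambda)$. Then $f_1$ has two zeros $\zeta<s$ close to $m(\lambda)$, and $W:=F_1(s)>F_1(0)$. The point $s$ is the unique minimizer of $F_1$ on $[\zeta,\infty)$.

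Choose $s>y_2>y_3>\cdots$ with limit $\zeta$. Since $F_{1:k}\ge F_{1:2}$ for $k\ge2$, Lemma IV.1(b) applies with
$$
\rho=\min\Big\{\frac W{F_1(0)},\ \frac{\min_{t\ge\zeta}F_{1:2}(t)}W\Big\}>1. \tag{7}
$$

(ii) Fix $c>0$ and put $y_i=c/\sqrt i$ for $i\le n$. Since $\sum_{i\le k}y_i\le2c\sqrt k$, we have for all $k\le n$ and all $t$
$$
\frac12\sum_{i\le k}(y_i-t)^2\ \ge\ \frac12\sum_{i\le k}y_i^2-\frac1{2k}\Big(\sum_{i\le k}y_i\Big)^2\ \ge\ F_{1:k}(0)-2c^2. \tag{8}
$$
Extend the sequence so that it decreases strictly to some $\zeta\in(0,y_n)$. Take $s=y_1=c$, and choose $\lambda$ such that
$$
W=\lambda\psi(c)=c^2h_n/2=F_{1:n}(0).
$$
Let $\beta=\psi(\zeta)/\psi(c)-4/h_n$. We claim that $r\ge1+\beta$, and we may suppose $\beta>0$.

Let $t\ge\zeta$. For $k\le n$, inequality (8) gives
$$
F_{1:k}(t)\ge F_{1:k}(0)+\beta W\ge(1+\beta)F_{1:k}(0).
$$
For $k>n$, we have $F_{1:k}(t)\ge F_{1:n}(t)\ge(1+\beta)W$. Lemma IV.1(b) proves the claim. Finally, let $\zeta\to y_n$ and take the supremum over $c$.

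(iii) Write $\phi(B)=\varphi(\bar y_B,\bar\lambda_B)$. Lemma IV.1(a) with $k=1$ yields
$$
\mu\,\psi(\varphi(a,\mu))\le ra^2/2\qquad\text{for all }a,\mu>0,
$$
the case $\varphi(a,\mu)=0$ being trivial.

Take $p=n$, $y_i=c/\sqrt i$, and weights $(\lambda,0,\dots,0)$ with $\lambda>2rc^2/\psi(y_n)$. The block $[1,k]$ has mean weight $\lambda/k$ and mean entry at most $2c/\sqrt k$. Hence $\lambda\psi(\phi([1,k]))\le2rc^2$, which forces $\phi([1,k])<y_n$.

All entries of every candidate are therefore below $y_n$. By (8) with $t=y_n$, each candidate costs at least $c^2(h_n-4)/2$. On the other hand, $P^\star\le P(\mathbf y)=\lambda\psi(c)$. Let $\lambda$ decrease to $2rc^2/\psi(y_n)$ and take the supremum over $c$. ∎

**Example IV.1 (Sorted log-sum).** Letting $c\to\infty$ gives $\theta_n=1$ for all $n$. Every rule thus has factor at least $2$, and every average-based rule has an infinite factor. The same holds for any bounded $\psi$ satisfying Hypothesis II.1.

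**Example IV.2 (Sorted $\ell_q$).** For $n=\lfloor e^u\rfloor$ with $u>0$, we have $h_n\ge u$ and $\theta_n=n^{-q/2}\ge e^{-qu/2}$.

- Taking $u=\sqrt{8/q}$ gives $r(\phi)\ge2-\sqrt{8q}$ for every rule.
- Taking $u=4+2/q$ gives $r(\phi)\ge(2e^3q)^{-1/2}\ge1/(7\sqrt q)$ for every average-based rule.

These bounds are informative for small $q$. For $q=1/2$, use (7) with $\lambda=420$, $y_1=79$, $\zeta=9$, $s=49$ and $y_2\to9$. Then $F_1(0)=3120.5$ and $W=3390$. The limiting minimum of $F_{1:2}$ on $[9,\infty)$ is reached at $\sqrt t=(\sqrt{149}-3)/2$ and exceeds $3678$. So every rule has factor greater than $1.08$, while D-PAV has factor $4/3$.

### B. A Rule with Factor Two

Let $s_B=\min_{i\in B}y_i$, and define
$$
\phi_2(B)=\begin{cases}s_B&\text{if }F_B(s_B)\le2F_B(0),\\0&\text{otherwise.}\end{cases}
$$
Given the block sums of $y_i$, $y_i^2$ and $\lambda_i$, an update costs one evaluation of $\psi$ and $O(1)$ arithmetic operations. The usual stack implementation of PAV therefore takes $O(p)$ such operations.

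**Theorem IV.2.** *For all $\mathbf y,\boldsymbol\lambda\in\mathcal K_p^+$, the output $\mathbf x$ of $\mathrm{PAV}_{\phi_2}$ satisfies $P(\mathbf x)\le2P^\star$. Consequently, $\min_\phi r(\phi)=2$ for sorted log-sum.*

*Proof.* Call a block *null* if $P_B^\star=F_B(0)$, and count the empty set as null. A prefix of a null block is null, as one sees by padding with zeros. A union of adjacent null blocks is null, by (3). Put $B^\circ=\{i\in B:y_i>s_B\}$.

*Step 1. If $B^\circ$ is null and $B$ is not, then $s_B>0$ and $F_B(s_B)\le2P_B^\star$.*

Write $s=s_B$, and let $\mathbf x$ be a minimizer on $B$ with the largest support. Its last positive entry has an index $l\notin B^\circ$, since otherwise $B$ would be null. Optimality gives $F_l(x_l)\le F_l(0)$.

If $l+1\in B$, then $y_{l+1}=y_l$ and $\lambda_{l+1}\le\lambda_l$, so $F_{l+1}(x_l)\le F_{l+1}(0)$. We could then enlarge the support. Hence $\mathbf x$ is positive on all of $B$.

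Outside $B^\circ$ we have $x_i\le s$, since otherwise capping those entries at $s$ would lower the cost. Thus $s>0$, and $A=\{i\in B:x_i>s\}$ is a prefix of $B^\circ$, hence null. As $0\le s\le y_i$ on $B$,
$$
F_A(s)\le F_A(0)+\sum_{i\in A}\lambda_i\psi(s)\le P_A^\star+\sum_{i\in A}\lambda_i\psi(x_i)\le2\sum_{i\in A}F_i(x_i).
$$
The rest of $B$ consists of maximal constant blocks $E$ of $\mathbf x$. Each has a value $v\in(0,s]$ with $f_E(v)=0$. Concavity of $\psi$ and the inequality $y_i-v\ge s-v\ge0$ give
$$
F_E(s)\le F_E(v)+\tfrac12|E|(s-v)^2\le2F_E(v).
$$
Summing these bounds proves Step 1.

*Step 2. If $B^\circ$ is null, then $F_B(\phi_2(B))\le2P_B^\star$, and $\phi_2(B)=0$ only if $B$ is null.*

If $B$ is null, the inequality follows from the definition of $\phi_2$. Otherwise Step 1 gives $F_B(s_B)\le2P_B^\star\le2F_B(0)$, so $\phi_2(B)=s_B>0$ and the inequality holds again.

*Step 3. Every block $B$ formed by the algorithm has $B^\circ$ null.*

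This holds for singletons. Suppose that $B=B_1\cup B_2$ is formed from two such blocks, with $\phi_2(B_1)\le\phi_2(B_2)$. If $s_{B_1}=s_{B_2}$, then $B^\circ=B_1^\circ$. Otherwise $\phi_2(B_1)\le s_{B_2}<s_{B_1}$, so $\phi_2(B_1)=0$ and $B_1$ is null by Step 2. Then $B^\circ=B_1\cup B_2^\circ$ is null.

Summing Step 2 over the final blocks and using (3) gives $P(\mathbf x)\le2P^\star$. Example IV.1 gives the matching lower bound for log-sum. ∎

**Remark IV.1.** The upper bound uses little of Hypothesis II.1. It only needs scalar penalties that are continuous, concave, non-decreasing, differentiable on $(0,\infty)$, zero at $0$, and pointwise non-increasing in the index. The factor $2$ therefore also holds for sorted MCP and SCAD, at every stepsize.

## V. Conclusion

Under Hypothesis II.1, condition (C) describes exactly the weights for which D-PAV computes the proximal operator. For unrestricted weights, no update rule makes it exact. For sorted log-sum, a finite guarantee requires more information than the block averages, and the best guarantee is a factor $2$.

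The instances behind the approximation lower bounds have a single nonzero weight and may have large dimension. We have not determined the best factor for a prescribed weight sequence, nor the exact best factor over all rules for a fixed $q$.

## Appendix A: Proof of Lemma II.1

(i) Both $f_{B_1}$ and $f_{B_2}$ are positive beyond $\chi(B_2)$, which gives the upper bound. For the lower bound, suppose $\chi(B_1)>0$. At $\chi(B_2)$ we have $\bar f_{B_1}\ge0=\bar f_{B_2}$. By (4), at $\chi(B_1)$ we have $\bar f_{B_2}\le\bar f_{B_1}=0$. So $f_{B_1\cup B_2}(\chi(B_1))\le0$, as required.

(ii) We use induction on the poolings. Let $B=B_1\cup B_2$. Prefixes contained in $B_1$ are handled by the induction hypothesis and (i).

Let $A=B_1\cup A_2$, with $A_2$ a nonempty proper prefix of $B_2$. Put $S=B\setminus A$ and $v=\chi(B_2)$. Both $f_{B_1}$ and $f_{A_2}$ are positive on $(v,\infty)$, hence so is $f_A$.

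If $v>\chi(B)$, then $f_A(v)\ge0$ and $f_S(v)=-f_{A_2}(v)\le0$. By (4), $\bar f_A\ge\bar f_S$ on $(0,v]$. Therefore $\bar f_A\ge\bar f_B>0$ on $(\chi(B),v]$. In all cases $\chi(A)\le\chi(B)$.

(iii) and (iv). Apply (5) with $v=\chi(B)$. The first integral is non-negative by (ii), which settles the case $v=0$.

If $v>0$, every suffix $S$ satisfies $f_S(v)\le0\le f_{B\setminus S}(v)$. By (4), $\bar f_S\le\bar f_B$ on $(0,v]$ for every nonempty suffix. Hence
$$
\sum_{i\in B}F_i(x_i)\ge F_B(v)-\int_0^v|S_t|\,\bar f_B(t)\,dt=\frac1{|B|}\sum_{i\in B}F_B(\min\{x_i,v\})\ge\min\{F_B(0),F_B(v)\}.
$$
A constant vector attains this bound, which proves (iii).

For (iv), let $t\le v$ and $i\in S_t$. Then $t\ge x_i\ge m(\lambda_i)$, so $f_i(t)\le f_i(v)$. Thus $f_{S_t}(t)\le f_{S_t}(v)\le0$, and the right side of (5) is non-negative. ∎

## Appendix B: Proof of Theorem III.1

Fix $\lambda$ with $m=m(\lambda)>0$, and let $G(t)=t-\tau(\lambda)+\lambda\psi'(t)$. Then $G(m)=G'(m)=0$, and $G>0$ elsewhere. For small $a_i,d_i>0$, set
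$$
\lambda_i=\lambda-a_i,\qquad y_i=\tau(\lambda)-a_i\psi'(m)-d_i.
$$
Then $f_i(t)=G(t)-a_i(\psi'(t)-\psi'(m))+d_i$, which is positive on $[m,\infty)$.

Write $v_i=\chi(\{i\})$ and $v_{p+1}=m/2$. For $i=p,\dots,1$ in turn, we choose $a_i$, $d_i$ and $t_i\in(v_{i+1},m)$ such that
$$
0<f_i<2G\ \text{ on }[m/2,v_{i+1}],\qquad f_i(t_i)+2p\,G(t_i)<0. \tag{9}
$$
Since $v_{i+1}<m$, the first condition holds for all small $a_i$ and $d_i$. Fix such an $a_i$. When $d_i=0$, the function $f_i+2pG$ vanishes at $m$ with derivative $-a_i\psi''(m)>0$. This provides $t_i$, and the second condition persists for small $d_i>0$. We obtain $v_{i+1}<t_i<v_i<m$, so the construction continues.

We also require $a_i\le a_{i+1}/2$ and $d_i\le d_{i+1}$. Then $\mathbf y$ and $\boldsymbol\lambda$ are strictly decreasing, and $\boldsymbol\lambda$ is concave. For small $a_p$ and $d_p$, both vectors are positive and $\lambda_pw(m)>1$. The last inequality gives $M(\lambda_p)>m$, which implies (C).

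For any block $B=[i,j]$, (9) gives $f_B(t_j)<0\le f_B(v_j)$. By convexity, $v=\chi(B)$ lies in $(t_j,v_j]$, and $f_B$ changes sign from negative to positive at $v$.

Also by (9), every nonempty proper prefix $A$ has $f_A(v)>0$. Hence every nonempty proper suffix $S$ has $f_S(v)<0$. By (5), the constant vector $v$ is a strict local minimizer on $B$.

Finally, $f_i(m/2)>0>f_i(t_i)$ and convexity imply $f_i>0$ on $(0,m/2]$. So $0$ is a strict local minimizer of each $F_i$.

Now partition any prefix into blocks, give each block $B$ the value $\chi(B)$, and pad with zeros. Successive block values decrease strictly, because $v_{j+1}<t_j$. This yields $2^p$ distinct strict local minimizers, and Section III-A shows that there are no others. ∎

## Appendix C: Proof of Theorem III.2(ii) and (iii)

Let $j$ be the largest index violating (C), and put $m=m(\lambda_j)>0$. Since $M(\lambda_p)\ge m(\lambda_p)$, we have $j<p$. Moreover,
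$$
m':=m(\lambda_{j+1})\le M(\bar\lambda_{j+1:p})\le M(\bar\lambda_{j:p})<m. \tag{10}
$$

*A family of inputs.* Fix $Z>M(\lambda_1)$. For $z\in(m',m)$, let $\mathbf u=(Z,\dots,Z,m,z,\dots,z)$, with $m$ in position $j$. Define $\mathbf y(z)$ by $y_i=u_i+\lambda_i\psi'(u_i)$.

Since $u_i\ge m(\lambda_i)$, we have $\chi(\{i\})=u_i$. Also
$$
y_{i+1}\le u_i+\lambda_{i+1}\psi'(u_i)\le y_i,
$$
and the first inequality is strict if $u_{i+1}<u_i$. So $\mathbf y(z)\in\mathcal K_p^+$, and $y_j=\tau(\lambda_j)$ differs from its neighbors. The function $F_j$ is strictly increasing and does not depend on $z$.

The candidates of D-PAV are the truncations $\mathbf u^k=(u_1,\dots,u_k,0,\dots,0)$. By (6),
$$
P(\mathbf u^k)-P(\mathbf u^{k-1})=\tfrac12u_k^2\big(\lambda_kw(u_k)-1\big).
$$
These increments are negative for $k<j$, positive for $k=j$, and non-increasing in $k$ for $k>j$. Put
$$
\Delta(z)=P(\mathbf u^p)-P(\mathbf u^{j-1})=\tfrac12m^2\big(\lambda_jw(m)-1\big)+\tfrac12(p-j)z^2\big(\bar\lambda_{j+1:p}w(z)-1\big).
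$$
The unique best candidate is $p$ if $\Delta(z)<0$, and $j-1$ if $\Delta(z)>0$.

As $z\to m$, the function $\Delta$ has a negative limit, because $\bar\lambda_{j:p}w(m)<1$ by (10). As $z\to m'$, it has a positive limit. Indeed, its first term is positive, and its second term has a non-negative limit: by (10) if $m'>0$, and because $z^2w(z)\to0$ if $m'=0$.

*Stability.* Let $\mathbf y\in\mathcal K_p^+$ tend to $\mathbf y(z)$, with $y_j\ge\tau(\lambda_j)$. Each singleton value tends to $u_i$. By Lemma II.1(i), pooling then occurs only within $[1,j-1]$ and within $[j+1,p]$, and candidate $k$ tends to $\mathbf u^k$. If $\Delta(z)\ne0$, the index of the best candidate is therefore unchanged for all such $\mathbf y$ close enough to $\mathbf y(z)$.

*Proof of (ii).* Choose $z$ with $\Delta(z)<0$. D-PAV returns $\mathbf u$, yet lowering $u_j$ from $m$ to $z$ is feasible and strictly decreases $P$. By stability, the output remains suboptimal for all nearby $\mathbf y\in\mathcal K_p^+$ with $y_j\ge\tau(\lambda_j)$. This set has nonempty interior.

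*Proof of (iii).* Take $z$ slightly below the smallest zero of $\Delta$ in $(m',m)$, so that
$$
0<\Delta(z)<F_j(m)-F_j(z). \tag{11}
$$
Let $\mathbf y^0=\mathbf y(z)-\delta\mathbf e_j$, with $\delta>0$ small. For this input, $f_j>0$ everywhere. Blocks inside $[1,j-1]$ have value $Z$, and blocks inside $[j+1,p]$ have value $z$. A block $[j,l]$ has value less than $z$, because $f_{j:l}>0$ on $[z,\infty)$. Hence each candidate $k\ge j$ equals $Z$ on $[1,j-1]$ and $\chi([j,k])$ on $[j,k]$.

By (11), $F_{j:p}(z)-F_{j:p}(0)$ has a negative limit as $\delta\to0$. So $\chi([j,p])$ minimizes $F_{j:p}$, and candidate $p$ beats candidate $j-1$ by a margin bounded away from zero. The candidates $k<j-1$ are worse than candidate $j-1$.

The output $\mathbf x^0=\text{D-PAV}(\mathbf y^0)$ thus equals $Z$ on $[1,j-1]$. By continuity of $P$, it also satisfies $\kappa\le x_j^0<z$ for some $\kappa>0$ independent of $\delta$.

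Set
$$
\mathbf x^1=\mathbf u^{j-1},\qquad\alpha=2\delta/x_j^0,\qquad\mathbf y^1=\mathbf y^0+\alpha(\mathbf x^0-\mathbf x^1).
$$
For small $\delta$, we have $\alpha\in(0,1)$ and $\mathbf y^1\in\mathcal K_p^+$. The vector $\mathbf y^1$ agrees with $\mathbf y(z)$ on $[1,j-1]$, has $y^1_j=\tau(\lambda_j)+\delta$, and tends to $\mathbf y(z)$ as $\delta\to0$. Since $\Delta(z)>0$, stability gives $\text{D-PAV}(\mathbf y^1)=\mathbf x^1$.

Finally, take $L=1-\alpha$ and $\mathbf b=(\mathbf y^0-\alpha\mathbf x^1)/L$. Then
$$
\mathbf x-\nabla g(\mathbf x)=\mathbf y^0+\alpha(\mathbf x-\mathbf x^1).
$$
The iteration therefore maps $\mathbf x^1$ to $\mathbf x^0$ and $\mathbf x^0$ to $\mathbf x^1$. These points are distinct, since $x_j^0>0=x_j^1$. ∎
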